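# High Dimensional Private Non-convex Optimization at the Statistical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to find, under differential privacy (DP), an approximate stationary point of a smooth non-convex population risk over a polytope such as the $\ell_1$-ball. The best previous bound with logarithmic dependence on the dimension $d$ is $\tilde O((n\epsilon)^{-1/3})$, where $n$ is the sample size. We show that the correct exponent of $n$ is $1/2$. In the first part we prove that gradients of smooth losses converge uniformly over a polytope with $\mathrm{poly}(d)$ vertices at the rate $\tilde O(\sqrt{\log d/n})$. This gives a polynomial-time $(\epsilon,\delta)$-DP algorithm with stationarity gap $\tilde O(\sqrt{\log d/(n\epsilon)})$ for Lipschitz losses, and $\tilde O((\log d/(n\epsilon))^{\frac{k-1}{2k-1}})$ when each gradient coordinate has only $k\ge2$ moments. In the second part we show that these are the minimax rates under $\epsilon$-DP, for every $\epsilon\le1$ and every $k$, up to a factor $\log n$. For Lipschitz losses under $(\epsilon,\delta)$-DP, the non-private rate remains attainable down to $\epsilon\approx n^{-1/5}$. The algorithms of the second part take exponential time.

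## 1 Introduction

Many high dimensional models are fitted over an $\ell_1$-ball or a simplex. Such domains suit private learning. Releasing a noisy gradient costs a polynomial in the dimension, whereas privately selecting one good vertex costs only a logarithm [19]. For smooth convex Lipschitz losses, this leads to nearly dimension-free rates that are optimal up to logarithms [4].

Robust regression, sigmoid regression and smooth neural networks have non-convex losses. The usual goal is then an approximate stationary point of the population risk, measured by the Frank-Wolfe gap. Bassily, Guzmán and Menart [6] gave the first nearly dimension-free guarantee for this problem, namely $\tilde O(\log^{2/3}d/(n\epsilon)^{1/3})$. For constant $\epsilon$, the known lower bound is only $\sqrt{\log d/n}$. We know of no earlier bound that beats $n^{-1/3}$ for general smooth losses without a polynomial factor in $d$, even when privacy is not required. This leaves a basic question: *does a gap of $\alpha$ require about $\alpha^{-3}$ samples, or do $\alpha^{-2}$ suffice?*

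We show that $\alpha^{-2}$ suffice. Our starting point is an idea that Hu, Ni, Xiao and Wang [12] used to minimize convex risks with heavy-tailed data. They truncate each sample's contribution to the gradient, at a level that balances bias against privacy noise, and use the result only to select a vertex. They draw a fresh batch at every step, because they lack a uniform bound on the truncated estimator. Without convexity this is too expensive: $\alpha^{-2}$ steps with $\alpha^{-2}$ samples each use $\alpha^{-4}$ samples. We prove a uniform bound, so that every step can use the whole dataset. Our results are as follows.

1. We show that truncated vertex scores converge uniformly, with leading error $\tilde O(\sqrt{\log d/n})$, under coordinatewise moment conditions (Theorem 1). This yields a polynomial-time $(\epsilon,\delta)$-DP algorithm with gap $\tilde O((n\epsilon)^{-1/2})$ for Lipschitz losses, which is optimal up to logarithms for constant $\epsilon$. With $k$ moments the exponent is $\frac{k-1}{2k-1}$ (Theorem 3).

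2. We determine the minimax rate under $\epsilon$-DP, for all $\epsilon\le1$ and $k\in[2,\infty]$, up to a factor $\log n$ (Theorems 4 and 6). For Lipschitz losses under $(\epsilon,\delta)$-DP we obtain $\tilde O(n^{-1/2}+(n\epsilon)^{-5/8})$, which is nearly optimal when $\epsilon=\tilde\Omega(n^{-1/5})$ (Theorem 5). For smaller $\epsilon$ we do not determine the $(\epsilon,\delta)$-DP rate.

The proofs are collected in the Appendix.

## 2 Related Work

Private Frank-Wolfe methods originate with Talwar, Thakurta and Zhang [19]. Asi et al. [4] obtained the nearly optimal excess population risk $\tilde O(n^{-1/2}+(n\epsilon)^{-2/3})$ for smooth convex losses. Hu et al. [12] obtained $\tilde O((n\epsilon)^{-1/3})$ for convex losses with two gradient moments. They also treated one structured non-convex regression model, but not stationarity for general losses.

For non-convex losses, Wang and Xu [20] bounded the *empirical* Frank-Wolfe gap by $\tilde O((n\epsilon)^{-1/2})$. The closest result to ours is the population bound of [6], which runs in linear time. In Euclidean space the private bounds for general losses depend polynomially on $d$ [3, 14]. The warm start in Section 5.2 follows Lowy, Ullman and Wright [14].

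Without privacy, variance-reduced Frank-Wolfe attains $n^{-1/3}$ [21]. In unconstrained Euclidean problems that rate is optimal for $n$ stochastic oracle calls [2]. This lower bound counts queries and does not cover unrestricted reuse of samples. Uniform convergence of gradients is known with polynomial dependence on $d$ [16], and with little or no dependence on $d$ for structured losses such as generalized linear models [9, 16]. Areces, Duchi and Sommers [1] study stationary points of convex risks.

Our analysis uses Maurey's sampling method [18]. González, Guzmán and Paquette [10] showed that replacing a point by an average of $m$ sampled vertices biases a smooth function by $O(1/m)$. By finite differences, they showed that it biases the gradient by $O(1/\sqrt m)$. They used this to privatize mirror descent for convex and convex-concave problems. The bias estimate in our Lemma 3 is a mean-square version of their argument. We turn it into a covering bound for gradients and chain over the covers.

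## 3 Preliminaries

**Notations.** The domain is $\mathcal W=\mathrm{conv}(V)\subset\mathbb R^d$, where $|V|=N\ge2$, and its $\ell_1$-diameter is at most $2$. For an integer $m\ge1$, let
$$\mathcal W_m=\{(v_1+\dots+v_m)/m:\ v_1,\dots,v_m\in V\},\qquad |\mathcal W_m|\le N^m .$$
For a function $X$ of $z\sim\mathcal D$, we write $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$. We write $\lfloor x\rfloor_2$ for the largest power of two that is at most $\max\{x,1\}$. The constant $C$ and the constants in $O(\cdot)$ are universal. Throughout, $n\ge3$, $0<\epsilon\le1$, $0<\delta\le1/3$, and the failure probability satisfies $0<\zeta\le1/2$. Our bounds are stated in terms of
$$\Lambda=\log\frac N\zeta,\qquad r_n=\log n\,\sqrt{\frac\Lambda n},\qquad \rho_0=\frac{\Lambda}{n\epsilon},\qquad \rho_\delta=\frac{\Lambda\sqrt{\log(1/\delta)}}{n\epsilon}.$$

**Definition 1** (Differential Privacy [7]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in B)\le e^\epsilon\Pr(\mathcal A(D')\in B)+\delta$ for every event $B$ and all datasets $D,D'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

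**Definition 2** (Exponential Mechanism [15]). Let $\mathcal R$ be a finite set. Suppose that replacing one record changes each score $u(D,x)$, $x\in\mathcal R$, by at most $\Delta$. The exponential mechanism with sensitivity $\Delta$ and budget $\epsilon$ returns $x$ with probability proportional to $\exp(\epsilon u(D,x)/(2\Delta))$.

**Lemma 1** ([8, 15]). The exponential mechanism is $\epsilon$-DP. For every $y\ge0$, the score of its output falls short of the best score by more than $\frac{2\Delta}{\epsilon}(\log|\mathcal R|+y)$ with probability at most $e^{-y}$.

**Lemma 2** (Advanced Composition [8]). The adaptive composition of $T$ mechanisms, each $\epsilon/\sqrt{8T\log(1/\delta)}$-DP, is $(\epsilon,\delta)$-DP.

**Definition 3** (Private Stationarity). We are given i.i.d. samples $z_1,\dots,z_n$ from an unknown distribution $\mathcal D$, and an integrable loss $\ell(w,z)$ that is continuously differentiable in $w$. Let $L_{\mathcal D}(w)=\mathbb E\,\ell(w,z)$ and $\nabla L_{\mathcal D}(w)=\mathbb E\nabla\ell(w,z)$. The goal is to privately output $w\in\mathcal W$ with a small value of
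$$\mathrm{Gap}(w)=\max_{v\in V}\ \langle\nabla L_{\mathcal D}(w),w-v\rangle .$$

The gap vanishes exactly at first-order stationary points. When $L_{\mathcal D}$ is convex, it bounds the excess risk from above.

## 4 Private Stationary Points over a Polytope

**Assumption 1.** There is $k\in[2,\infty]$ such that for all $w,w'\in\mathcal W$ and $j\in[d]$,

1. $\|\nabla_j\ell(w,z)\|_{L_k}\le1$;
2. $\|\nabla_j\ell(w,z)-\nabla_j\ell(w',z)\|_{L_2}\le\|w-w'\|_1$.

We set
$$\kappa=\frac1{k-1},\qquad \theta=\frac1{2+\kappa}=\frac{k-1}{2k-1},$$
so that $\kappa=0$ and $\theta=1/2$ when $k=\infty$.

We make three comments on this assumption. First, it holds with $k=\infty$ if every $\ell(\cdot,z)$ is $1$-Lipschitz and $1$-smooth in the $\ell_1$-norm, that is, $\|\nabla\ell(w,z)\|_\infty\le1$ and $\|\nabla\ell(w,z)-\nabla\ell(w',z)\|_\infty\le\|w-w'\|_1$. This is the setting of [6], and other constants are handled by rescaling. Secondly, both conditions concern one coordinate at a time, so for finite $k$ the norm $\|\nabla\ell(w,z)\|_\infty$ may typically be polynomial in $d$. Thirdly, we use the assumption only for utility. Privacy holds for all datasets.

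Our method has three ingredients.

**Truncated scores.** For $v\in V$, let $q_v(w,z)=\langle\nabla\ell(w,z),w-v\rangle$, so that $\mathrm{Gap}(w)=\max_v\mathbb E\,q_v(w,z)$. For use in Section 5.2, fix a vertex $v_0$ and let $q_\star(w,z)=\ell(w,z)-\ell(v_0,z)$. Given an integer $K$ and an index $a\in V\cup\{\star\}$, define
$$Q^K_a(w)=\frac1n\sum_{i=1}^n\phi_K\big(q_a(w,z_i)\big),\qquad \phi_K(x)=\mathrm{sign}(x)\min\{|x|,s_K\},\qquad s_K=2K^\kappa .$$
Replacing one record changes $Q_a^K(w)$ by at most $2s_K/n$. This is the bounded-influence score of [12], with two changes. We truncate the directional derivative, and we use a hard threshold so that the bias keeps improving for large $k$.

**Sparse iterates.** Ordinary Frank-Wolfe may add a new vertex at each of its $\alpha^{-2}$ steps. We keep a list of only $K\approx\alpha^{-1}$ vertices and exchange one of them at a time. This is a pairwise Frank-Wolfe step [13] of fixed length, and it keeps every iterate in $\mathcal W_K$.

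**Chaining.** A union bound over $\mathcal W_K$ gives an error of $\sqrt{K\Lambda/n}$, which again requires $\alpha^{-3}$ samples. Ordinary nets do not help, since a constant-radius $\ell_1$-net of the simplex has $e^{\Omega(d)}$ points. However, the derivative $q_v(w,\cdot)$ is within $O(1/\sqrt m)$ in $L_2$ of the derivative at some point of $\mathcal W_m$, even though that point may be far from $w$. At scale $m$, the small variance then cancels the entropy $m\log N$.

**Theorem 1.** Let $K$ be a power of two. Under Assumption 1, with probability at least $1-\zeta$,
$$\max_{w\in\mathcal W_K}\ \max_{a\in V\cup\{\star\}}\big|Q^K_a(w)-\mathbb E\,q_a(w,z)\big|\ \le\ E_K:=C\Big(\frac1K+\log(2K)\sqrt{\frac\Lambda n}+\frac{K^{1+\kappa}\Lambda}{n}\Big).$$

For Lipschitz losses, the same covers control the ordinary empirical gradient on the whole polytope.

**Corollary 1.** Suppose that every $\ell(\cdot,z)$ is $1$-Lipschitz and $1$-smooth in the $\ell_1$-norm, and let $\hat L$ be the empirical risk. Then
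$$\mathbb E\sup_{w\in\mathcal W}\max_{v\in V}\big|\langle\nabla\hat L(w)-\nabla L_{\mathcal D}(w),w-v\rangle\big|=O\Big(\log n\sqrt{\frac{\log N}{n}}\Big).$$

Thus every approximate stationary point of the empirical risk generalizes. We now give the private method.

> **Algorithm 1: Private Vertex Exchange**
>
> **Input:** dataset $D$, integers $K$ and $T$, a list of $K$ vertices (repetitions allowed), privacy parameters $\epsilon,\delta$.
>
> 1. Set $\epsilon_0=\epsilon/\sqrt{32T\log(1/\delta)}$.
> 2. For $t=1,\dots,T$:
>    - Let $w^t$ be the average of the list.
>    - Select a pair $(u_t,v_t)\in V^2$, with $u_t$ occurring in the list, by the exponential mechanism. The score of $(u,v)$ is $Q^K_v(w^t)-Q^K_u(w^t)$, the sensitivity is $4s_K/n$, and the budget is $\epsilon_0$.
>    - Replace one copy of $u_t$ in the list by $v_t$.
> 3. Select $\hat t\in[T]$ by the exponential mechanism with score $-\max_{v\in V}Q^K_v(w^t)$, sensitivity $2s_K/n$ and budget $\epsilon/2$.
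> 4. Return $w^{\hat t}$.

**Theorem 2.** Algorithm 1 is $(\epsilon,\delta)$-DP.

**Theorem 3.** Run Algorithm 1 from any list, with $K=\lfloor\rho_\delta^{-\theta}\rfloor_2$ and $T=K^2$. Under Assumption 1, with probability at least $1-3\zeta$,
$$\mathrm{Gap}(w^{\hat t})=O\Bigg(\log n\sqrt{\frac{\log(N/\zeta)}{n}}+\bigg(\frac{\log(N/\zeta)\sqrt{\log(1/\delta)}}{n\epsilon}\bigg)^{\frac{k-1}{2k-1}}\Bigg).$$

**Remark 1.** For $k=\infty$ and $N=\mathrm{poly}(d)$, Theorem 3 improves the bound $\tilde O((n\epsilon)^{-1/3})$ of [6] to $\tilde O((n\epsilon)^{-1/2})$, under weaker assumptions. The price is more computation. Algorithm 1 makes $T\le n$ passes over the data, whereas the method of [6] runs in linear time. On the simplex or the $\ell_1$-ball, each pass needs $n$ gradients and $O(nd)$ further operations.

**Remark 2.** Suppose, as in [12], that only the population risk is smooth and that each gradient coordinate has two moments. Bernstein's inequality and a plain union bound give Theorem 1 with $\sqrt{K\Lambda/n}$ as the middle term. For $K\le\rho_\delta^{-1/3}$, this term is at most $\rho_\delta^{1/3}$. The rest of the proof uses only smoothness of $L_{\mathcal D}$. Hence Algorithm 1 still has gap $O(\rho_\delta^{1/3})$.

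**Corollary 2.** Let $\ell(w,(x,y))=\psi(\langle x,w\rangle,y)$, where the first two derivatives of $\psi$ in its first argument are at most $1$ in absolute value. If $\mathbb E x_j^4\le1$ for every $j$, then Algorithm 1 has gap $O(r_n+\rho_\delta^{3/7})$ with probability at least $1-3\zeta$.

After rescaling, this covers biweight regression and sigmoid regression with bounded labels. No model relating $y$ to $x$ is assumed.

## 5 Minimax Rates for Private Stationarity

### 5.1 Pure Differential Privacy

Algorithm 1 pays for a trajectory of $K^2$ selections, although its output is described by only $K$ vertices. If running time is not a concern, we can select the output directly. This works because a minimizer of $L_{\mathcal D}$ over $\mathcal W_K$ has gap at most $2/K$.

> **Algorithm 2: Private Selection of a Sparse Stationary Point**
>
> **Input:** dataset $D$, privacy parameter $\epsilon$.
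>
> 1. Set $K=\lfloor\rho_0^{-\theta}\rfloor_2$.
> 2. Return $\hat w\in\mathcal W_K$, selected by the exponential mechanism with score $-\max_{v\in V}Q^K_v(w)$, sensitivity $2s_K/n$ and budget $\epsilon$.

**Theorem 4.** Algorithm 2 is $\epsilon$-DP. Under Assumption 1, with probability at least $1-2\zeta$,
$$\mathrm{Gap}(\hat w)=O\Bigg(\log n\sqrt{\frac{\log(N/\zeta)}{n}}+\bigg(\frac{\log(N/\zeta)}{n\epsilon}\bigg)^{\frac{k-1}{2k-1}}\Bigg).$$

### 5.2 Extending to Small Privacy Budgets

Under $(\epsilon,\delta)$-DP the two approaches can be combined. Here we take $k=\infty$. Following the warm-start principle of [14], we first select a point of nearly minimal risk from a coarse set $\mathcal W_M$. Little descent is possible from that point, so Algorithm 1 needs only $K^2/M$ exchanges.

> **Algorithm 3: Private Vertex Exchange with a Warm Start**
>
> **Input:** dataset $D$, privacy parameters $\epsilon,\delta$.
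>
> 1. Set $K=\lfloor\min\{\rho_\delta^{-5/8},r_n^{-1}\}\rfloor_2$ and $M=\min\{K,\lfloor\rho_\delta^{-1/2}\rfloor_2\}$.
> 2. Select $w^1\in\mathcal W_M$ by the exponential mechanism with score $-Q^M_\star(w)$, sensitivity $4/n$ and budget $\epsilon/2$.
> 3. Take a fixed list of $M$ vertices with average $w^1$, and repeat it $K/M$ times.
> 4. Run Algorithm 1 from this list with $T=K^2/M$ and privacy parameters $(\epsilon/2,\delta)$. Return its output $\hat w$.

**Theorem 5.** Algorithm 3 is $(\epsilon,\delta)$-DP. Under Assumption 1 with $k=\infty$, with probability at least $1-5\zeta$,
$$\mathrm{Gap}(\hat w)=O\Bigg(\log n\sqrt{\frac{\log(N/\zeta)}{n}}+\bigg(\frac{\log(N/\zeta)\sqrt{\log(1/\delta)}}{n\epsilon}\bigg)^{5/8}\Bigg).$$

We now turn to lower bounds, for which convex instances and standard methods suffice. The first bound below follows from Fano's inequality. The second is a packing argument [11] with the rare, large observations of Barber and Duchi [5]. Related bounds for excess risk appear in [4, 12].

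**Theorem 6.** Let $\mathcal W$ be the simplex in $\mathbb R^d$ and let $k\in[2,\infty]$. Suppose that $d\ge2^{17}n$ and $n\epsilon\ge\log d$. There is a universal constant $c>0$ for which the following hold.

1. For every algorithm, private or not, some instance satisfying Assumption 1 forces a gap of at least $c\sqrt{\log d/n}$ with probability at least $1/2$.
2. For every $\epsilon$-DP algorithm, some instance satisfying Assumption 1 forces a gap of at least $c\,(\log d/(n\epsilon))^{\frac{k-1}{2k-1}}$ with probability at least $1/2$.

**Remark 3.** Take $\zeta$ to be a small constant. Theorems 4 and 6 then match up to a factor $\log n$, and up to a constant factor when $\epsilon\le1/\log^2n$. Theorem 5 is within a factor $\log n$ of the non-private lower bound whenever $\epsilon\ge(\Lambda/n)^{1/5}\sqrt{\log(1/\delta)}$. For polynomially small $\epsilon$ and $\delta$, it also shows that approximate privacy permits a polynomially smaller gap than pure privacy.

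## 6 Conclusion

For smooth Lipschitz losses over a polytope with $\mathrm{poly}(d)$ vertices, and for constant $\epsilon$, the sample complexity of privately reaching gap $\alpha$ is $\tilde\Theta(\log d/\alpha^2)$. It is attained in polynomial time under $(\epsilon,\delta)$-DP. Under $\epsilon$-DP we determined the minimax rate for all $\epsilon\le1$ and all moment orders $k\ge2$, up to a factor $\log n$.

Several questions remain. First, under $(\epsilon,\delta)$-DP with $\epsilon\ll n^{-1/5}$, the rate for Lipschitz losses lies between our $(n\epsilon)^{-5/8}$ and the convex lower bound $(n\epsilon)^{-2/3}$ of [4]. We also do not claim optimality under $(\epsilon,\delta)$-DP for finite $k$. Secondly, we do not know whether the rates of Algorithms 2 and 3 can be attained in polynomial time. Thirdly, we do not know whether the factor $\log n$ is necessary.

## A Omitted Proofs

We often suppress the argument $z$. We first record some consequences of Assumption 1. Integrating along the segment from $w$ to $w'$ and applying Minkowski's inequality gives
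$$\|\ell(w')-\ell(w)\|_{L_k}\le\|w'-w\|_1, \tag{1}$$
$$\|\ell(w')-\ell(w)-\langle\nabla\ell(w),w'-w\rangle\|_{L_2}\le\tfrac12\|w'-w\|_1^2. \tag{2}$$
Taking expectations in (2), we obtain
$$L_{\mathcal D}(w')\le L_{\mathcal D}(w)+\langle\nabla L_{\mathcal D}(w),w'-w\rangle+\tfrac12\|w'-w\|_1^2. \tag{3}$$
We also have $q_v(w)-q_v(w')=\langle\nabla\ell(w)-\nabla\ell(w'),w-v\rangle+\langle\nabla\ell(w'),w-w'\rangle$. Together with (1), this shows that for every $a\in V\cup\{\star\}$,
$$\|q_a(w)\|_{L_k}\le2,\qquad \|q_a(w)-q_a(w')\|_{L_2}\le3\|w-w'\|_1. \tag{4}$$
In particular $\mathrm{Gap}(w)\le2$ everywhere. In Theorems 3–5 we may therefore assume that each term of the claimed bound is at most $1$.

### Proof of Theorem 1

We begin with the covering bound.

**Lemma 3.** Let $w\in\mathcal W$, $a\in V\cup\{\star\}$ and $m\ge1$. There is $w'\in\mathcal W_m$ with
$$\|q_a(w')-q_a(w)\|_{L_2}\le10/\sqrt m.$$
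Moreover, $\min_{\mathcal W_m}L_{\mathcal D}\le\min_{\mathcal W}L_{\mathcal D}+2/m$.

*Proof of Lemma 3.* Draw i.i.d. vertices $v_1,\dots,v_m$ with mean $w$, and let $\bar w$ be their average. Write $\mathbb E'$ for expectation over these vertices only.

*Bias of function values.* Fix $h\in[0,1]$ and $v\in V$, and let $A(u)=(1-h)u+hv$. For $0\le i\le m$, put
$$y_i=A\Big(\frac{v_1+\dots+v_i+(m-i)w}{m}\Big)\in\mathcal W.$$
The increment $y_i-y_{i-1}=(1-h)(v_i-w)/m$ is independent of $y_{i-1}$, has mean zero, and has $\ell_1$-norm at most $2/m$. Hence $\mathbb E'\langle\nabla\ell(y_{i-1}),y_i-y_{i-1}\rangle=0$ for every $z$. Applying (2) to each increment and summing gives
$$\|\mathbb E'\ell(A(\bar w))-\ell(A(w))\|_{L_2}\le m\cdot\tfrac12(2/m)^2=2/m. \tag{5}$$
Taking $h=0$, with $w$ a minimizer of $L_{\mathcal D}$, proves the second claim. The case $h=0$ also gives $\|\mathbb E'q_\star(\bar w)-q_\star(w)\|_{L_2}\le2/m$.

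*Bias of derivatives.* Let $h=1/\sqrt m$. Since $A(u)-u=h(v-u)$, inequality (2) gives, for every $u\in\mathcal W$,
$$\Big\|q_v(u)-\frac{\ell(u)-\ell(A(u))}{h}\Big\|_{L_2}\le2h.$$
Apply this at $u=\bar w$ and at $u=w$. Then use (5) twice, once with this $h$ and once with $0$ in its place. We get
$$\|\mathbb E'q_v(\bar w)-q_v(w)\|_{L_2}\le4h+\frac4{mh}=\frac8{\sqrt m}.$$

*Variance.* Resampling one vertex moves $\bar w$ by at most $2/m$ in the $\ell_1$-norm. Apply the Efron–Stein inequality [17] for each $z$, integrate over $z$, and use (4):
$$\mathbb E'\|q_a(\bar w)-\mathbb E'q_a(\bar w)\|_{L_2}^2\le\frac m2\Big(\frac6m\Big)^2=\frac{18}m.$$

Adding the squared bias gives $\mathbb E'\|q_a(\bar w)-q_a(w)\|_{L_2}^2\le82/m$. Some realization of $\bar w$ therefore satisfies the first claim. ∎

Now write $K=2^J$. For each $w\in\mathcal W_K$ and each $a$, set $w_J=w$, and for $0\le l<J$ let $w_l\in\mathcal W_{2^l}$ be the point given by Lemma 3. These choices depend on $\mathcal D$ but not on the sample. Define
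$$Y_0=\phi_K(q_a(w_0)),\qquad Y_l=\phi_K(q_a(w_l))-\phi_K(q_a(w_{l-1}))\quad(1\le l\le J).$$
Then $\phi_K(q_a(w))=\sum_{l=0}^JY_l$. Since $\phi_K$ is $1$-Lipschitz and bounded by $s_K$, Lemma 3 and (4) give
$$\|Y_l\|_{L_2}\le25\cdot2^{-l/2},\qquad |Y_l|\le2s_K.$$
The function $Y_l$ is determined by $a$, $w_l$ and, when $l\ge1$, by $w_{l-1}$. So as $(w,a)$ varies, at most $N^{4\cdot2^l}$ different functions occur at level $l$.

By Bernstein's inequality [17], if $|Y|\le b$, then with probability at least $1-2e^{-t}$ its empirical mean is within $\|Y\|_{L_2}\sqrt{2t/n}+bt/n$ of its expectation. At level $l$, take $t=7\cdot2^l\Lambda$. The probability that some function at this level fails the bound is at most
$$2N^{4\cdot2^l}(\zeta/N)^{7\cdot2^l}\le\zeta\,2^{-l-1}.$$
Thus, with probability at least $1-\zeta$, for all $w\in\mathcal W_K$ and all $a$,
$$|Q_a^K(w)-\mathbb E\,\phi_K(q_a(w))|\le\sum_{l=0}^J\Big(25\sqrt{\frac{14\Lambda}n}+\frac{14s_K2^l\Lambda}n\Big)=O\Big(\log(2K)\sqrt{\frac\Lambda n}+\frac{K^{1+\kappa}\Lambda}n\Big).$$

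It remains to bound the truncation bias. For $k=\infty$ it is zero, by (4). For finite $k$ it is at most
$$\mathbb E(|q_a(w)|-s_K)_+\le\frac{\mathbb E|q_a(w)|^k}{s_K^{k-1}}\le\frac2K.\qquad∎$$

### Proof of Corollary 1

Here Assumption 1 holds for every distribution, including the empirical one. By Lemma 3, the class $\{q_v(w,\cdot):w\in\mathcal W,\,v\in V\}$ has an empirical $L_2$-cover of radius $10/\sqrt m$ and size at most $N^{m+1}$. Its metric entropy at radius $x\le2$ is therefore $O(x^{-2}\log N)$, and its members are bounded by $2$. By symmetrization and Dudley's entropy bound, cut off at radius $1/\sqrt n$, the expected supremum is
$$O\Big(\frac1{\sqrt n}+\frac1{\sqrt n}\int_{1/\sqrt n}^2\frac{\sqrt{\log N}}{x}\,dx\Big)=O\Big(\log n\sqrt{\frac{\log N}n}\Big).\qquad∎$$

### Proof of Theorem 2

Given the earlier selections, the list and the candidate set at step $t$ do not depend on the data. Each $Q_v^K(w^t)$ has sensitivity at most $2s_K/n$, so the stated sensitivities are valid. By Lemmas 1 and 2, the sequence of exchanges is $(\epsilon/2,\delta)$-DP. Given that sequence, the final selection is $(\epsilon/2)$-DP. Basic composition completes the proof. ∎

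### Proof of Theorem 3

We prove a more general bound, which we also use for Theorem 5.

**Lemma 4.** Run Algorithm 1 with $K$ a power of two and with any $T$. The initial list may depend on the data. Let $\gamma=L_{\mathcal D}(w^1)-\min_{\mathcal W}L_{\mathcal D}$. With probability at least $1-3\zeta$,
$$\mathrm{Gap}(w^{\hat t})\le\frac{\gamma K}{T}+O\big(E_K+K^\kappa\sqrt T\,\rho_\delta\big).$$

*Proof of Lemma 4.* Let $e_t$ be the amount by which the score of $(u_t,v_t)$ falls short of the best score. There are at most $N^2$ candidates. By Lemma 1,
$$X_t=\Big(\frac{n\epsilon_0}{8s_K}e_t-2\log N\Big)_+$$
satisfies $\Pr(X_t>y)\le e^{-y}$ for all $y\ge0$, so $\mathbb E e^{X_t/2}\le2$. By convexity the same bound holds for the average of the $X_t$. Markov's inequality then shows that, with probability at least $1-\zeta$,
$$\frac1T\sum_{t=1}^Te_t\le\frac{8s_K}{n\epsilon_0}\Big(2\log N+2\log\frac2\zeta\Big)=O(K^\kappa\sqrt T\rho_\delta). \tag{6}$$

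Suppose also that the event of Theorem 1 holds. Every iterate lies in $\mathcal W_K$, so the score of each pair $(u,v)$ is within $2E_K$ of $\langle\nabla L_{\mathcal D}(w^t),u-v\rangle$. Since $w^t$ is the average of the list, the largest of these inner products is at least $\mathrm{Gap}(w^t)$. Hence
$$\langle\nabla L_{\mathcal D}(w^t),u_t-v_t\rangle\ge\mathrm{Gap}(w^t)-4E_K-e_t.$$
The next average is $w^{t+1}=w^t+(v_t-u_t)/K$. By (3),
$$L_{\mathcal D}(w^{t+1})\le L_{\mathcal D}(w^t)-\frac{\mathrm{Gap}(w^t)-4E_K-e_t}{K}+\frac2{K^2}.$$
Summing over $t$ gives
$$\min_{t\le T}\mathrm{Gap}(w^t)\le\frac{\gamma K}T+\frac2K+4E_K+\frac1T\sum_{t=1}^Te_t. \tag{7}$$

Finally, $\max_vQ_v^K(w^t)$ is within $E_K$ of $\mathrm{Gap}(w^t)$. By Lemma 1, outside a further event of probability $\zeta$,
$$\mathrm{Gap}(w^{\hat t})\le\min_{t\le T}\mathrm{Gap}(w^t)+2E_K+\frac{8s_K}{n\epsilon}\log\frac T\zeta .$$
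Since $\log(T/\zeta)\le2\sqrt T\Lambda$, combining this with (6) and (7) proves the lemma. ∎

By (1) we have $\gamma\le2$. Since $\rho_\delta\ge1/n$, we have $K\le\sqrt n$, and so $\log(2K)=O(\log n)$. Also $\Lambda/n\le\rho_\delta$. With $T=K^2$, Lemma 4 therefore gives
$$\mathrm{Gap}(w^{\hat t})=O\big(1/K+r_n+K^{1+\kappa}\rho_\delta\big).$$
Our choice of $K$ satisfies $K^{2+\kappa}\rho_\delta\le1$ and $1/K\le2\rho_\delta^\theta$. The bound is thus $O(r_n+\rho_\delta^\theta)$. ∎

### Proof of Corollary 2

We have $|\nabla_j\ell(w)|\le|x_j|$, so the first part of Assumption 1 holds with $k=4$. For the second part, the inequalities of Minkowski and Cauchy–Schwarz give
$$\|\nabla_j\ell(w)-\nabla_j\ell(w')\|_{L_2}\le\|x_j\langle x,w-w'\rangle\|_{L_2}\le\sum_i|w_i-w_i'|\,\|x_jx_i\|_{L_2}\le\|w-w'\|_1.$$
Now apply Theorem 3 with $\theta=3/7$. ∎

### Proof of Theorem 4

Privacy follows from Lemma 1.

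For utility, let $w^\circ$ minimize $L_{\mathcal D}$ over $\mathcal W_K$, and write it as the average of a list of $K$ vertices. Replacing an entry $u$ of the list by any $v\in V$ gives another point of $\mathcal W_K$. By minimality and (3),
$$0\le-\frac1K\langle\nabla L_{\mathcal D}(w^\circ),u-v\rangle+\frac2{K^2}.$$
Averaging over the entries $u$ and maximizing over $v$ gives $\mathrm{Gap}(w^\circ)\le2/K$.

By Theorem 1 and Lemma 1, with probability at least $1-2\zeta$,
$$\mathrm{Gap}(\hat w)\le\frac2K+2E_K+\frac{4s_K}{n\epsilon}\Big(K\log N+\log\frac1\zeta\Big)=O\big(1/K+r_n+K^{1+\kappa}\rho_0\big).$$
Since $K^{2+\kappa}\rho_0\le1$ and $1/K\le2\rho_0^\theta$, this is $O(r_n+\rho_0^\theta)$. ∎

### Proof of Theorem 5

Here $\kappa=0$ and $s_M=s_K=2$. Privacy follows from Lemma 1, Theorem 2 and basic composition.

Both $M$ and $K$ are powers of two, so $M$ divides $K$. Moreover,
$$M\le K\le1/r_n\le\sqrt n,\qquad M^2\rho_\delta\le1.$$
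By Lemma 3, Theorem 1 applied with $M$, and Lemma 1, with probability at least $1-2\zeta$ the starting point satisfies
$$\gamma\le\frac2M+2E_M+\frac{16M\Lambda}{n\epsilon}=O(1/M+r_n+M\rho_\delta)=O(1/M).$$

Now apply Lemma 4 with $T=K^2/M$. Halving $\epsilon$ changes only the constants. Each of the three terms is $O(1/K)$:

- We have $\gamma K/T=\gamma M/K=O(1/K)$.
- Since $\Lambda/n\le r_n^2$ and $r_n\le1/K$, we have $E_K=O(1/K+r_n+Kr_n^2)=O(1/K)$.
- If $M=K$, then $\sqrt T\rho_\delta\le M\rho_\delta\le1/K$. Otherwise $M\ge\rho_\delta^{-1/2}/2$. Since $K^2\le\rho_\delta^{-5/4}$, we then get $\sqrt T\rho_\delta\le\sqrt2\,K\rho_\delta^{5/4}\le\sqrt2/K$.

Finally $1/K\le2(r_n+\rho_\delta^{5/8})$, and the total failure probability is at most $5\zeta$. ∎

### Proof of Theorem 6

*Part 1.* Let $\ell(w,z)=-\langle z,w\rangle$ and $\mu=\sqrt{\log d/(4n)}\le1/2$. Under $\mathcal D_j$, the vector $z\in\{-1,1\}^d$ has independent coordinates. Coordinate $j$ has mean $\mu$ and the others have mean zero. Assumption 1 holds for every $k$, and the gap under $\mathcal D_j$ is $\mu(1-w_j)$.

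An output with gap below $\mu/2$ has $w_j>1/2$, and so identifies $j$. Each $\mathcal D_j$ has Kullback–Leibler divergence at most $\mu^2$ from the uniform distribution on the cube. By Fano's inequality, a uniformly random $j$ is identified with probability at most
$$\frac{n\mu^2+\log2}{\log d}<\frac12.$$

*Part 2.* Let $K=\lceil(32n\epsilon/\log d)^\theta\rceil$. The hypotheses imply $K\le2\sqrt{32n}$, and hence $d\ge16K^2$.

A uniformly random $K$-subset of $[d]$ meets a fixed $K$-subset in more than $K/2$ elements with probability at most $2^K(K/d)^{K/2}\le d^{-K/4}$. Greedy selection therefore gives a family $\mathcal S$ of at least $d^{K/4}$ subsets of size $K$, any two of which share at most $K/2$ elements. The points $w_S=\mathbf 1_S/K$, for $S\in\mathcal S$, are at pairwise Euclidean distance at least $1/\sqrt K$.

Take
$$\ell(w,z)=\tfrac14\|w\|_2^2-\langle z,w\rangle.$$
Under $\mathcal D_S$, let $z=\frac12K^\kappa\mathbf 1_S$ with probability $p=K^{-1-\kappa}$, and let $z=0$ otherwise. Then $\|z_j\|_{L_k}\le1/2$ for every $j$, so Assumption 1 holds. The population gradient is $(w-w_S)/2$. Since $w_S\in\mathcal W$,
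$$\mathrm{Gap}(w)\ge\tfrac12\|w-w_S\|_2^2.$$
Let $B_S$ be the set of outputs whose gap under $\mathcal D_S$ is below $1/(8K)$. By the last inequality, these sets are disjoint.

Suppose that an $\epsilon$-DP algorithm $\mathcal A$ outputs a point of $B_S$ with probability at least $1/2$ under every $\mathcal D_S$. By Markov's inequality, with probability at least $3/4$ the sample has at most $4np$ nonzero records. Comparing with the all-zero dataset $D_0$ by group privacy gives
$$\tfrac14\le e^{4np\epsilon}\Pr(\mathcal A(D_0)\in B_S).$$
Summing over $S$ yields
$$\frac K4\log d\le\log4+4np\epsilon\le\log4+\frac K8\log d,$$
where the last step uses $K^{2+\kappa}\ge32n\epsilon/\log d$. This is impossible, because $d>4^8$.

Hence, for some $S$, the gap is at least $1/(8K)$ with probability at least $1/2$. Since $1/(8K)=\Omega\big((\log d/(n\epsilon))^\theta\big)$, the proof is complete. ∎
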